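# Limits of Hybrid Rules with Two Equalities

Claude

*Autonomous unpublished manuscript*

## Abstract

The operational semantics of hybrid rules, due to Drabent and Małuszyński, needs syntactic equality. If the external theory has an equality of its own, Clark's equality theory CET is added to it, and a reasoner for the original theory is to be re-used for the union. We determine when this is possible for first-order constraints over a finite alphabet of function symbols. The answer is a condition on these symbols, called ambiguity. A decidable theory with domain closure is ambiguous if and only if all its decidable extensions, possibly with new predicates, remain decidable when CET is added.

A dichotomy is proven for Presburger arithmetic with finitely many definable function symbols that name every number. In the ambiguous case the union is decidable, and the operational semantics is sound for all programs and complete for non-recursive ones. Otherwise all three properties fail. The symbols $0,1,+$ fall on the first side, and binary numerals on the second. For one choice of six linear function symbols, truth in non-recursive hybrid programs is not recursively enumerable, whatever axioms are consistently added.

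## 1 Introduction

This paper examines how far the results of Drabent and Małuszyński [DM09] extend to external theories that interpret function symbols. Such theories are the constraint domains of constraint logic programming (CLP). Adding well-founded negation to CLP is one of the uses proposed for their framework.

A hybrid program consists of normal rules with constraints in their bodies, and an external first-order theory. In [DM09] a goal-driven operational semantics is proven sound when the program is safe or the theory has the witness property. The completeness and decidability theorems there assume a finite Herbrand universe. CLP programs are typically unsafe, and their Herbrand universe is infinite. So only soundness is available for them, and it rests on the witness property.

A constraint domain also has its own equality, under which $2+2$ and $4$ are equal, while unification tells them apart. In [DM09] this is called the *problem of two equalities*. The operational semantics needs syntactic equality, so a given theory $\mathcal B$ is replaced by $\mathcal B^+=\mathcal B\cup\mathrm{CET}$. Prolog is to handle one equality, and an existing reasoner for $\mathcal B$ the other. However, $\mathcal B$ and CET share all function symbols, and constructive negation nests quantifiers over both equalities. Whether decidability or the witness property passes from $\mathcal B$ to $\mathcal B^+$ is not investigated in [DM09].

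The two equalities together can count the terms that have a given value. We show that this is the only new thing their sentences can express. Informally, we call $\mathcal B$ *ambiguous* if, within some fixed depth, unfolding any value through the function symbols ends, offers a choice, or meets the same value twice on a branch. For a finite alphabet, and theories with domain closure, we obtain the following.

- **An exact criterion** (Theorems 4.1, 4.2). For ambiguous $\mathcal B$, decidability, completeness and the witness property pass to $\mathcal B^+$. Every decidable theory that is not ambiguous has a decidable extension $\mathcal C$ with $\mathcal C^+$ undecidable.
- **A dichotomy** (Theorem 5.3). Take Presburger arithmetic with definable function symbols that name every number. Then ambiguity is equivalent to each of: decidability of $\mathcal B^+$, soundness for all programs, and completeness for non-recursive programs.
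- **A limit for every proof procedure** (Theorem 6.1). For one such theory, the declarative semantics of non-recursive programs is not recursively enumerable.

Thus the combination works when the two equalities are far apart, and can break when they nearly coincide. The counterexamples use unsafe programs and do not contradict the theorems of [DM09].

Section 2 recalls hybrid programs and gives an introductory example. Section 3 defines ambiguity and studies the models of $\mathcal B^+$. Section 4 contains the results on constraint solving. Sections 5 and 6 apply them to the operational and the declarative semantics. Related work and conclusions follow. Two technical proofs are placed in the Appendix.

## 2 Preliminaries

We use standard model theory [Hod93]. A theory is *decidable* if the set of all sentences it entails is decidable.

### 2.1 Hybrid programs

The following notions are from [DM09]. A **hybrid rule** has the form $A\leftarrow C,L_1,\dots,L_n$. The constraint $C$ is a formula of an external theory $\mathcal T$. The atom $A$ and the literals $L_i$ use separate *rule predicates*. A **hybrid program** is a pair $(P,\mathcal T)$ with $P$ a finite set of such rules.

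For a model $I$ of $\mathcal T$, the normal program $P/I$ consists of the ground instances of rules whose constraint is true in $I$, with that constraint deleted. A ground atom is **true** (**false**) in $(P,\mathcal T)$ if it is true (false) in the well-founded model [VRS91] of $P/I$ for every $I$.

The operational semantics assumes that $\mathcal T$ contains CET. It builds *t-trees* and *tu-trees*, whose nodes are goals $C,L_1,\dots,L_n$. A node without rule literals is *successful*. In every other node a literal is selected.

- If $p(\bar t)$ is selected, each freshly renamed rule $p(\bar u)\leftarrow C',\bar K$ gives a child. The atom is replaced by $\bar K$, and $\bar t=\bar u,\,C'$ is added to the constraint.
- If $\neg A$ is selected in a t-tree at a node with constraint $C$, the node is a leaf or has one child. In the child the literal is replaced by a negative answer of a lower rank tu-tree for $C,A$.
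- If $\neg A$ is selected in a tu-tree, it is replaced by the negation of an answer of a lower rank t-tree for $C,A$, or simply dropped.

Children with unsatisfiable constraints are omitted. Let $C|_G$ be $C$ with the variables not free in $G$ existentially quantified. An **answer** of a t-tree for $G$ is $(C_1\lor\dots\lor C_n)|_G$, for some successful leaves $C_i$. A *cross-section* of a tu-tree is a set of nodes that meets every branch ending in a successful leaf. If its constraints are $C_1,\dots,C_n$, then $\bigwedge_i\neg(C_i|_G)$ is a **negative answer**. Infinite cross-sections are also allowed in [DM09], but the trees we analyse are finite.

An answer is *valid* if $\mathcal T$ entails it. The operational semantics is **sound** for $P$ if every ground atom with a valid answer is true, and every ground atom with a valid negative answer is false. It is **complete** for $P$ if the two converses hold.

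A theory has the **witness property** if, whenever one of its models satisfies $\exists\bar x\,C(\bar x)$, that model satisfies $C(\bar t)$ for some ground terms $\bar t$. The Soundness Theorem of [DM09] shows that the operational semantics is sound for every $P$ if $\mathcal T$ has this property.

### 2.2 External theories with two equalities

Except in Example 4.5, the set $\mathcal F$ of function symbols is finite. It contains a constant and a symbol of positive arity.

A **base theory** $\mathcal B$ is a theory over $\mathcal F$ and a computable set of predicate symbols not including $=$. It has its own equality $\approx$, with the usual axioms. In models of $\mathcal B$ we take $\approx$ to be the identity. We assume that $\mathcal B$ entails *domain closure*:
$$\forall x\ \bigvee_{f\in\mathcal F}\exists\bar y\ \ x\approx f(\bar y).$$
An **extension** of $\mathcal B$ is a base theory over the same $\mathcal F$, possibly with new predicate symbols, that entails $\mathcal B$. Formulae without $=$ are called **pure**.

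Following [DM09, Section 4.1], the external theory is $\mathcal B^+=\mathcal B\cup\mathrm{CET}$. In its models $=$ is the identity. For finite $\mathcal F$, CET says the following.

- Every element is $f(a_1,\dots,a_r)$ for exactly one $f$ and one tuple. We call the $a_i$ its *children*.
- No element is a proper descendant of itself.

So $\mathcal B^+$ entails domain closure in any case, and assuming it of $\mathcal B$ does not change $\mathcal B^+$. All first-order formulae are constraints. The closure requirements of [DM09] force this once the atomic formulae are constraints.

If $I\models\mathcal B^+$, then $M=I/{\approx}$ is a model of $\mathcal B$ with the same pure sentences. We say that $I$ is **over** $M$. Elements of $M$ are **values**, and the elements of $I$ in a class $b$ are the **names** of $b$. Their number is $\mu(b)\in\{1,2,\dots,\infty\}$. The formula
$$\mathit{One}(x)\ :=\ \forall y\,(y\approx x\to y=x)$$
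says that the value of $x$ has exactly one name. The ground terms form a Herbrand substructure $H(I)$ of $I$.

### 2.3 An introductory example

**Example 2.1.** Let $\mathcal B$ be Presburger arithmetic with addition as a ternary predicate. Let the function symbols be those of binary numerals: $0$, $d_0(x)=2x$ and $d_1(x)=2x+1$. This theory is complete and decidable, and it has the witness property. Consider the program
$$
\begin{array}{l}
eq(X,X)\\
alias(X)\leftarrow X\approx Y,\ \neg eq(X,Y)\\
single\leftarrow\neg alias(X)
\end{array}
$$
Every numeral can be given a leading zero, so $single$ is false. The best negative answer for it is $\neg\exists x\,\mathit{One}(x)$. This answer is not valid, because a nonstandard number has no leading digit and may have just one name. We will see that the nonstandard numbers with one name can be chosen freely enough to encode any finite graph.

## 3 Names and ambiguity

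### 3.1 Ambiguous theories

**Definition 3.1.** Let $M\models\mathcal B$. A **decomposition** of $b\in M$ is a symbol $f$ and a tuple $\bar b$ with $b=f(\bar b)$ in $M$.

A **parse tree** of $b$ is a finite or infinite ordered tree whose nodes carry values and symbols. Its root has value $b$. The symbol of each node, together with the values of its children, is a decomposition of its value.

The element $b$ is **rigid** if it has exactly one parse tree, this tree is infinite, and no value occurs twice on a branch of it. The theory $\mathcal B$ is **ambiguous** if none of its models has a rigid element. □

By domain closure every partially built parse tree can be completed. Each name of $b$ unfolds to a parse tree of $b$. The finite parse trees of $b$ are the ground terms with value $b$. If $b$ has only one parse tree, then so does each value in that tree, and each such value is definable from $b$.

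To *cut* a tree at depth $d$ is to keep the values at depth $\le d$ and the symbols at depth $<d$. There is a pure formula $\rho_d(x)$ saying that all parse trees of $x$ have the same cut at depth $d$, and that this cut reaches depth $d$ and repeats no value on a branch. An element is rigid iff it satisfies every $\rho_d$. By compactness,
$$\mathcal B\text{ is ambiguous}\quad\text{iff}\quad\mathcal B\models\neg\exists x\,\rho_d(x)\text{ for some }d.$$
Extensions of an ambiguous theory are ambiguous.

**Example 3.2.** A theory is ambiguous if it entails $\forall x\exists\bar y\ x\approx t(x,\bar y)$ for a non-variable term $t$ containing $x$. This covers monoids, rings, fields and lattices, with their operations as function symbols. Theories of finite structures are ambiguous.

The theory of $\mathbb N$ with function symbols $0$ and $x+y+1$ is ambiguous, since each $x\geq2$ has two decompositions. The same holds for $0$ and $\max(x,y)+1$. In these cases the value of a term is its size or its height.

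The theory of Example 2.1 is not ambiguous, since $2^d$ satisfies $\rho_d$.

### 3.2 Counting names

In every model of $\mathcal B^+$, unique decomposition of names gives
$$\mu(b)=\sum_{b=f(b_1,\dots,b_r)}\mu(b_1)\cdots\mu(b_r),\tag{1}$$
where the sum ranges over the decompositions of $b$. In particular $\mu$ does not increase along a branch of a parse tree.

**Lemma 3.3.** Let $I\models\mathcal B^+$ be over $M$, and let $\mu(b)$ be finite.

1. If $\mu(b)=1$ then $b$ has exactly one parse tree.
2. No parse tree of $b$ repeats a value on a branch.
3. If $b$ has an infinite parse tree then $M$ has a rigid element.

PROOF. Part 1 follows from (1) by induction on depth.

For part 2, suppose that $c$ is repeated. Then $c=t(c,\bar c)$ for a non-variable term $t(x,\bar y)$ containing $x$. Choose names $a,\bar a$ of $c,\bar c$. The elements $a,\ t(a,\bar a),\ t(t(a,\bar a),\bar a),\dots$ are distinct names of $c$. This contradicts $\mu(c)\le\mu(b)$.

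For part 3, take an infinite branch with values $b_0,b_1,\dots$. The numbers $\mu(b_n)$ are constant from some $n_0$ on. For $n\ge n_0$, equation (1) forces $b_n$ to have only one decomposition. It also forces the arguments off the branch to have one name each. By part 1, $b_{n_0}$ has only one parse tree, and by part 2 it is rigid. □

The next lemma shows that the number of names of a rigid element is not determined by $M$. It is the source of our counterexamples involving nonstandard models.

**Lemma 3.4.** Let $M\models\mathcal B$, let $R$ be a possibly empty set of rigid elements, and let $S$ be the set of values in their parse trees. There is a model $I(M,R)$ of $\mathcal B^+$ over $M$ with the following property. A value has exactly one name iff it has exactly one parse tree and all but finitely many nodes of that tree have values in $S$.

PROOF. A *clock* on a parse tree $\tau$ is a map $m$ from its nodes to $\mathbb Z$ such that $m(\nu)=m(\text{parent of }\nu)+1$ for all but finitely many $\nu$. Identify $(\tau,m)$ and $(\tau,m')$ when the clocks differ on only finitely many nodes with values outside $S$. The resulting classes are the elements of $I(M,R)$.

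A symbol $f$ acts by placing a new root above its arguments, with an arbitrary clock reading at the root. This is well defined on classes, and every class is $f(\bar a)$ for exactly one $f$ and $\bar a$. The value of the root is a homomorphism onto $M$. We interpret the predicates of $\mathcal B$, including $\approx$, through this homomorphism. So $\mathcal B$ holds.

Suppose that the class of $(\tau,m)$ is its own descendant at a nonempty position $p$. Then the nodes $p,p^2,p^3,\dots$ all carry the value of the root. This value is outside $S$, as parse trees of rigid elements have no repetitions on branches. Hence $m(p^{n+1})=m(p^n)$ for almost all $n$. But $m(p^{n+1})=m(p^n)+|p|$ for almost all $n$, a contradiction. So CET holds.

A tree with finitely many nodes valued outside $S$ yields one class. Any other tree yields at least two, given by the clocks *depth* and *depth* $+1$. □

Taking $R=\emptyset$ shows that $\mathcal B^+$ and $\mathcal B$ entail the same pure sentences.

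Let $\mathit{Names}_k(x)$ say that there are at least $k$ distinct $y$ with $y\approx x$. A **counting formula** is built from pure atoms and the formulae $\mathit{Names}_k$ by connectives and quantifiers. Its truth depends only on the values of its arguments.

**Lemma 3.5.** For any base theory $\mathcal B$, every sentence is equivalent in $\mathcal B^+$ to a counting sentence.

The proof is a back-and-forth argument, given in the Appendix. Names of values with finitely many names are matched by counting, and the remaining names are chosen generically.

## 4 Re-using the external reasoner

### 4.1 Ambiguity is sufficient

**Theorem 4.1 (Transfer).** Let $\mathcal B$ be ambiguous. Then every sentence is equivalent in $\mathcal B^+$ to a pure sentence. Each of decidability, completeness and the witness property passes from $\mathcal B$ to $\mathcal B^+$. If $\mathcal B$ has the witness property, every model $I$ of $\mathcal B^+$ satisfies the same sentences as $H(I)$.

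PROOF. Fix $k$. By Lemma 3.3(3), a value with fewer than $k$ names has only finite parse trees. So its names are ground terms. This holds in all models, so by compactness these terms have height at most some $h$ that depends only on $k$. Therefore $\neg\mathit{Names}_k(x)$ is equivalent to the pure formula saying:

> no parse tree of $x$ has a node at depth $h+1$, and fewer than $k$ ground terms of height at most $h$ have the value $x$.

Indeed, under the first clause every name of $x$ is a ground term of height at most $h$. The first claim now follows from Lemma 3.5, and transfer of completeness is immediate.

If $\mathcal B$ is decidable, a pure equivalent of a given sentence can be found by enumerating proofs from $\mathcal B^+$. It is then submitted to the reasoner for $\mathcal B$.

Assume the witness property for $\mathcal B$. By the Tarski–Vaught test, the values of ground terms form an elementary substructure of $I/{\approx}$. So $H(I)$ and $I$ satisfy the same pure sentences, and $H(I)\models\mathcal B^+$. Hence they satisfy the same sentences. If $I\models\exists\bar x\,C$, then $C(\bar t)$ holds in $H(I)$ for some ground $\bar t$, and so it holds in $I$. □

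### 4.2 Ambiguity is necessary

We now show that ambiguity is the weakest condition that guarantees transfer regardless of the predicates of the theory.

**Theorem 4.2 (Exactness).** A decidable base theory $\mathcal B$ is ambiguous if and only if $\mathcal C^+$ is decidable for every decidable extension $\mathcal C$ of $\mathcal B$.

The idea is to use the assumed decision procedures to compute more and more about a rigid element, until the halting problem can be encoded. We add no function symbols. Instead we use *markers*, which are unary predicates true of exactly one value, and we write them like constants.

We also use Lindenbaum's construction. If consistency of a formula with a consistent set is decidable, then deciding the formulae one after another yields a decidable complete type consistent with that set.

PROOF. One direction is Theorem 4.1. For the other, suppose that $\mathcal B$ is not ambiguous, and that $\mathcal C^+$ is decidable for every decidable extension $\mathcal C$, including $\mathcal B$ itself.

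*Step 1: a rigid element with a decidable type.* Consider all structures $(M,u)$, where $u$ is the set of values with one name in some model of $\mathcal B^+$ over $M$. Let $\mathcal B_1$ be their common theory. Substituting $\mathit{One}$ for $u$ reduces $\mathcal B_1$ to $\mathcal B^+$. So $\mathcal B_1$ is a decidable extension, and $\mathcal B_1^+$ is decidable.

By Lemma 3.3, $\mathcal B_1$ says, for each depth, that an element of $u$ has a unique cut without repetitions on branches. If the parse tree of such an element is finite, the element has one name in every model of $\mathcal B_1^+$. Hence
$$\chi(x):=u(x)\land\neg\mathit{One}(x)$$
implies every $\rho_d(x)$ in $\mathcal B_1^+$.

Moreover $\chi$ is satisfiable. Take a rigid $b\in M$, obtain $u$ from $I(M,\{b\})$, and evaluate $\mathit{One}$ in $I((M,u),\emptyset)$.

Lindenbaum's construction now gives a decidable complete type in the language of $\mathcal B$ that is consistent with $\chi$. So there are $M\models\mathcal B$ and a rigid $b\in M$ such that $\mathcal B_2=\mathrm{Th}(M,b)$ is decidable. Here $b$ is a marker.

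*Step 2: the elements forced to have one name.* Take a term $t(y_1,\dots,y_n)$ and nodes of the parse tree of $b$, with values $s_1,\dots,s_n$. The corresponding *description* is the pure formula $\psi(x)$ saying that $x\approx t(\bar s)$ and that the value of each non-variable subterm of $t$ at $\bar s$ has only one decomposition. The $s_i$ are defined from $b$ by their positions.

Descriptions can be effectively listed, and each has at most one solution. Call their solutions *described* elements. There are infinitely many in $M$, as all values in the tree of $b$ are described. For every $M'\models\mathcal B_2$ we have:

> (∗) In a model of $\mathcal B_2^+$ over $M'$ where $b$ has one name, every described element has one name. In $I(M',\{b\})$ the elements with one name are exactly the described ones.

The first claim follows from (1). For the second, use Lemma 3.4 and cut the parse tree at a depth from which all values occur in the tree of $b$.

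Let $\Gamma$ be the set of formulae $\varphi(x)$ of $\mathcal B_2$ that hold for all described elements. It is the same set in all models, since $\mathcal B_2$ is complete. By (∗), $\varphi\in\Gamma$ iff
$$\mathit{One}(b)\land\forall x\,(\mathit{One}(x)\to\varphi(x))$$
is satisfiable in $\mathcal B_2^+$. So $\Gamma$ is decidable. With a second marker $c$, the set $\mathcal B_3=\{\varphi(c)\mid\varphi\in\Gamma\}$ is a decidable extension of $\mathcal B$.

Call a complete type containing $\Gamma$ *remote* if it contains the negation of every description. A remote type exists by compactness. By (∗), $\varphi$ belongs to a remote type iff
$$\varphi(c)\land\mathit{One}(b)\land\neg\mathit{One}(c)$$
is satisfiable in $\mathcal B_3^+$. This is decidable by assumption. So Lindenbaum's construction gives a decidable remote type $q$.

*Step 3: the halting problem.* List the formulae of $\mathcal B_2$ in the variable $x$ as $\varphi_0,\varphi_1,\dots$. As $\Gamma\subseteq q$, each finite part of $q$ is satisfied by a described element. By searching through the descriptions we can find, for each $n$, a described element whose type $r_n$ agrees with $q$ on $\varphi_0,\dots,\varphi_{n-1}$. The types $r_n$ are uniformly decidable. Put
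$$p_j=\begin{cases}r_{j+n}&\text{if Turing machine }j\text{ halts after exactly }n\text{ steps},\\ q&\text{if it never halts.}\end{cases}$$
To decide whether $\varphi_i\in p_j$, run machine $j$ for $i$ steps. If it has halted, consult the corresponding $r_{j+n}$. Otherwise consult $q$. Notice also that $p_j$ agrees with $q$ on $\varphi_i$ whenever $j>i$.

Extend $\mathcal B_2$ by the marker $c$, nullary predicates $h_0,h_1,\dots$, and these axioms:

- $\neg(h_j\land h_k)$ for $j\ne k$;
- $h_j\to\varphi(c)$ for $\varphi\in p_j$;
- $\neg h_0\land\dots\land\neg h_i\to\varphi_i(c)$ for $\varphi_i\in q$.

Call the result $\mathcal C$. In each completion of $\mathcal C$, either exactly one $h_j$ holds and $c$ has type $p_j$, or none holds and $c$ has type $q$. All these cases occur. A given sentence has the same truth value in the last case and in all cases with $j$ above a computable bound. So $\mathcal C$ is decidable.

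By (∗), the sentence $h_j\land\mathit{One}(b)\land\neg\mathit{One}(c)$ is satisfiable in $\mathcal C^+$ iff $p_j$ is remote. This holds iff machine $j$ never halts. So $\mathcal C^+$ is undecidable, a contradiction. □

### 4.3 Arithmetic

For arithmetic no extension is needed to obtain undecidability.

**Definition 4.3.** An **arithmetic** base theory is the complete theory of $\mathbb N$ with predicates for order and for the graph of addition, where each $f\in\mathcal F$ denotes a Presburger-definable function and every number is the value of a ground term. □

Such a theory is decidable and has the witness property. We use two standard consequences of Presburger's quantifier elimination.

- Nonstandard elements with the same residues modulo all standard integers have the same type.
- If $y$ is definable from $w$ and both are nonstandard, then $ay=a'w+k$ for standard integers $a,a'>0$ and $k$.

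We also use Trakhtenbrot's theorem in the following form [BGG97]. For first-order logic with equality and one binary predicate, no decidable set contains all finitely satisfiable sentences and only satisfiable ones.

**Theorem 4.4.** If an arithmetic base theory $\mathcal B$ is not ambiguous, then $\mathcal B^+$ is undecidable.

PROOF. Let $z$ be rigid in $M\models\mathcal B$. It has no finite parse tree, so it is nonstandard. Passing to an elementary extension, we find a nonstandard $e$, divisible by every positive standard integer, with $me<z$ for all standard $m$. For $m\in\mathbb N$ put $z_m=z+2me$. All $z_m$ have the type of $z$, so they are rigid. Call two elements *near* if their difference is standard.

For a finite $K\subseteq\mathbb N$ consider $I_K=I(M,\{z_m\mid m\in K\})$. In it each $z_m$ with $m\in K$ has one name. We claim a converse:

> If $w$ has one name in $I_K$ and $z\le w\le z+Le$ for a standard $L$, then $w$ is near some $z_m$ with $m\in K$.

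The standard numbers are closed under $\mathcal F$. So the unique parse tree of $w$ has an infinite branch of nonstandard values. By Lemma 3.4, some value $y$ on this branch occurs in the tree of a $z_m$ with $m\in K$. Then $y$ is definable both from $w$ and from $z_m$. Hence $aw=a'z_m+k$ for standard $a,a'>0$ and $k$. It follows that $|a-a'|\,z$ is bounded by a standard multiple of $e$. So $a=a'$, and the claim follows.

Now define, with parameters $z,e,l,h$,
$$
\begin{array}{lcl}
V(x)&:=&\mathit{One}(x)\land l\le x\le h,\\
x\sim y&:=&|x-y|<e,\\
E(x,y)&:=&\exists w\,\bigl(\mathit{One}(w)\land|w-(x+2y-2z)|<e\bigr).
\end{array}
$$
Let $G$ be a directed graph on $\{1,\dots,n\}$. Put $m_i=4^n+4^i$ and
$$K=\{m_1,\dots,m_n\}\cup\{m_i+2m_j\mid(i,j)\text{ is an edge of }G\}.$$
The numbers $m_i+2m_j$ exceed $m_n$. They are distinct for distinct pairs $(i,j)$, as the base 4 expansion of $4^i+2\cdot4^j$ shows.

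Take $l=z_{m_1}$ and $h=z_{m_n}$. By the claim, $V$ holds in $I_K$ for the $z_{m_i}$, and otherwise only for elements near them. If $x$ is near $z_{m_i}$ and $y$ is near $z_{m_j}$, then $x+2y-2z$ is near $z_{m_i+2m_j}$. By the claim again, $E(x,y)$ holds iff $(i,j)$ is an edge. Thus $(V,E)/{\sim}$ is isomorphic to $G$.

For a sentence $\sigma$ about graphs, let $\sigma^*$ say that for some parameters $V$ is nonempty, $\sim$ is an equivalence on $V$ compatible with $E$, and the quotient satisfies $\sigma$. If $\sigma$ has a finite model then $\sigma^*$ is satisfiable in $\mathcal B^+$. If $\sigma^*$ is satisfiable then so is $\sigma$. Trakhtenbrot's theorem completes the proof. □

The following example shows that finiteness of $\mathcal F$ cannot be dropped from Theorem 4.1. Its alphabet is the one suggested by the terms $2+2$ and $4$ in [DM09].

**Example 4.5.** Let $\mathcal F$ consist of $+$ and all the numerals $0,1,2,\dots$ as constants. Let $\mathcal B$ be Presburger arithmetic. There are no rigid elements, since $x\approx x+0$. For infinite $\mathcal F$, CET has no domain closure axiom. We show that $\mathcal B^+$ is undecidable.

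Take any nonstandard $z$, and $e,K$ as above. Add constants for the $z_m$ with $m\in K$. Perform the construction of Lemma 3.4 with $R=\emptyset$; it does not use finiteness of $\mathcal F$. Then forget the new constants. In the resulting model of $\mathcal B^+$, the formula "$x$ has a name that is not a sum" holds exactly for the standard numbers and these $z_m$. It can replace $\mathit{One}$ in the proof of Theorem 4.4.

## 5 Reasoning with hybrid rules

### 5.1 Non-recursive programs

A program is **non-recursive** if the dependency graph of its rule predicates is acyclic. For such a program each goal $G$ unfolds to a constraint $[G]$:
$$[p(\bar t)]=\bigvee_{p(\bar u)\leftarrow C,\bar K}\exists\bar y\,\bigl(\bar t=\bar u\land C\land[\bar K]\bigr),\qquad[\neg A]=\neg[A].$$
Here $\bar y$ are the free variables of the renamed rule. Conjunctions are unfolded componentwise, and constraints are left unchanged.

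**Lemma 5.1.** Let $P$ be non-recursive and let $\mathcal T$ contain CET.

1. In $\mathcal T$, every answer for $G$ implies $[G]$, and every negative answer implies $\neg[G]$.
2. For any selection rule, $G$ has an answer equivalent to $[G]$ and a negative answer equivalent to $\neg[G]$.
3. For a Herbrand model $H$ of $\mathcal T$, a ground atom $A$ is true in the well-founded model of $P/H$ if $H\models[A]$, and false otherwise.

The proof is in the Appendix.

Every sentence arises as an unfolding, even if the programmer writes only atomic pure constraints. Let $\varphi$ be written with $\neg,\land,\exists$. The program $P_\varphi$ contains the fact $eq(X,X)$ and, for each subformula $\psi$ with free variables $\bar x$, one rule with head $p_\psi(\bar x)$. Its body is as follows, with the evident arguments.

| $\psi$ | body |
|---|---|
| a pure atom | the constraint $\psi$ |
| $s=t$ | $eq(s,t)$ |
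| $\psi_1\land\psi_2$ | $p_{\psi_1},\,p_{\psi_2}$ |
| $\neg\psi_1$ | $\neg p_{\psi_1}$ |
| $\exists y\,\psi_1$ | $p_{\psi_1}$ |

Then $[p_\varphi]$ is equivalent to $\varphi$. So $p_\varphi$ has a valid answer iff $\mathcal T\models\varphi$. On the other hand, rule variables range over ground terms. By induction on $\varphi$, the atom $p_\varphi$ is true in the well-founded model of $P_\varphi/I$ if $H(I)\models\varphi$, and false otherwise.

### 5.2 Soundness and completeness

We first extend the completeness and decidability theorems of [DM09] to a class of programs with infinite Herbrand universes, without assuming safeness.

**Theorem 5.2.** Let $\mathcal B$ be ambiguous and have the witness property. Over $\mathcal B^+$ the operational semantics is sound for all programs. It is complete for non-recursive programs, under any selection rule. If $\mathcal B$ is also decidable, then truth and falsity of ground atoms in non-recursive programs are decidable.

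PROOF. By Theorem 4.1, $\mathcal B^+$ has the witness property. So soundness follows from [DM09].

Each model $I$ satisfies the same sentences as $H(I)$, hence $P/I=P/H(I)$. By Lemma 5.1(3), a ground atom $A$ of a non-recursive program is true iff $\mathcal B^+\models[A]$, and false iff $\mathcal B^+\models\neg[A]$. Now apply Lemma 5.1(2) and Theorem 4.1. □

For arithmetic, the assumption of ambiguity cannot be weakened.

**Theorem 5.3 (Dichotomy).** For an arithmetic base theory $\mathcal B$, with $\mathcal B^+$ as the external theory, the following are equivalent.

1. $\mathcal B$ is ambiguous.
2. $\mathcal B^+$ is decidable.
3. $\mathcal B^+$ is complete.
4. The operational semantics is sound for all programs.
5. It is complete for the non-recursive programs with atomic pure constraints.
6. For such programs it is decidable whether a ground atom has a valid answer.

PROOF. Theorem 4.1 gives $1\Rightarrow3$. A complete recursively axiomatized theory is decidable, so $3\Rightarrow2$. Theorem 4.4 gives $2\Rightarrow1$. Lemma 5.1 and the programs $P_\varphi$ give $2\Leftrightarrow6$. Theorem 5.2 gives $1\Rightarrow4$ and $1\Rightarrow5$.

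Assume that 3 fails. All models of $\mathcal B^+$ have the same Herbrand substructure $H$, which is itself a model. So some sentence $\varphi$ is false in $H$ and true in a model $I$. The atom $p_{\neg\varphi}$ is true in $(P_{\neg\varphi},\mathcal B^+)$. It has no valid answer, since $I\models\varphi$. Thus 5 fails.

Next let $P$ be $P_\varphi$ together with the rules
$$g\leftarrow p_\varphi\qquad\qquad g\leftarrow\neg\varphi,$$
where the second body is a constraint. The unfolding $[g]$ is equivalent to $\varphi\lor\neg\varphi$, so $g$ has a valid answer. But $p_\varphi$ is false in the well-founded model of $P/I$, and the constraint $\neg\varphi$ is false in $I$. So $g$ is false in that well-founded model, and 4 fails. □

For instance, all six properties hold for $\mathcal F=\{0,1,+\}$, and all fail for binary numerals. The two base theories define the same relations on $\mathbb N$, and both have the witness property. So the hypothesis of the Soundness Theorem of [DM09] cannot be checked on the theory supplied by the user alone. The unsound program above does need a rule whose constraint may mention both equalities; the failures of 5 and 6 do not.

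## 6 Undecidability of the declarative semantics

One may try to repair a bad case by adding axioms. For binary numerals this works. The axioms $\forall x\,\mathit{Names}_k(x)$ hold in $H$, and by Lemma 3.5 they make $\mathcal B^+$ complete, hence decidable. We now show that in general neither new axioms nor another proof procedure can help.

We use a theorem of Hieronymi and Schulz [HS22, Theorem B]: the first-order theory of $(\mathbb N,+,2^{\mathbb N},3^{\mathbb N})$ is undecidable. Here $k^{\mathbb N}$ is the set of powers of $k$.

**Theorem 6.1.** Let $\mathcal B$ be the arithmetic base theory whose function symbols denote
$$0,\quad1,\quad2x,\quad3x,\quad6x+6y+5,\quad6x+6y+7.$$
Let $\mathcal T$ be any consistent theory containing $\mathcal B^+$. Then truth of a ground atom in $(P,\mathcal T)$, for non-recursive $P$ with atomic pure constraints, is not recursively enumerable.

PROOF. Every $n\ge2$ is divisible by 2 or 3, or has the form $6m+5$ or $6m+7$. So by induction every number is the value of a ground term, and $\mathcal B$ is arithmetic.

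We count the names in the Herbrand model $H$. The number $0$ has infinitely many, as $0=2\cdot0$. Each number above 1 and coprime to 6 has a decomposition with an argument $0$. So it has infinitely many names, and so do its multiples by $2^i3^j$.

The remaining numbers are the $2^i3^j$. They are not values of the binary symbols. Hence their names are the arrangements of $i$ doublings and $j$ triplings applied to the constant $1$. There are $\binom{i+j}{i}$ of these.

Thus $\mathit{One}$ defines $2^{\mathbb N}\cup3^{\mathbb N}$ in $H$. Parity separates the two sets, apart from their common element 1. By [HS22] the theory of $H$ is undecidable. Being complete, it is not recursively enumerable.

In the language of $\mathcal B^+$, every model of $\mathcal T$ has Herbrand substructure $H$. So $p_\varphi$ is true in $(P_\varphi,\mathcal T)$ iff $H\models\varphi$. □

Here $\mathcal B$ is decidable, and so are non-recursive normal programs, by decidability of CET. The undecidability comes from having the two equalities together.

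## 7 Related Work

The hybrid framework, the construction of $\mathcal B^+$ and the witness property are from [DM09]. The prototype of [DHM07] combines Prolog with reasoners for OWL ontologies. Our results concern theories that interpret the function symbols, and say nothing against that implementation.

The operational semantics descends from the constructive negation of [Dra95]. Lemma 5.1 is the usual unfolding of a hierarchical program into its completion [Cla78]. The programs $P_\varphi$ follow Lloyd and Topor [LT84].

Decidability of term algebras goes back to Mal'cev [Mal71]; see also [Mah88]. Full first-order decision procedures are known for particular evaluations of terms. Comon and Delor [CD94] treat membership in regular tree languages. Zhang, Sipma and Manna [ZSM06] treat term length with Presburger constraints. The idea behind Lemma 3.5, that disequations are solved by counting the available terms, comes from this line of work. In contrast to those results, Theorem 4.1 does not fix the domain of values.

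The closest general results are those of Suter, Dotta and Kuncak [SDK10], refined by Pham, Gacek and Whalen [PGW16]. They treat *sufficiently surjective* catamorphisms, under which all but finitely many term shapes have values with many preimages. Ambiguity is a close relative of that condition. Their setting allows a separate sort of data elements, which ours does not, but their procedures decide only quantifier-free formulae. We allow arbitrary quantifiers, which constructive negation produces, and we prove the condition necessary.

An undecidable union of decidable theories with disjoint signatures was given in [BGN+06]. Przybocki, Toledo and Zohar [PTZ26] recently proved that the standard disjoint, quantifier-free combination theorems are sharp, by probing a theory with specially built test theories. Theorem 4.2 is in the same spirit. It concerns full first-order theories that share all their function symbols.

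Presburger arithmetic with a free unary predicate is undecidable [Dow72, Hal91]. Theorem 4.4 borrows the idea of coding a relation by a unary predicate on sums. The new point is that CET supplies a sufficiently free predicate whenever ambiguity fails. In Theorem 6.1 the undecidability is that of [HS22]; our part is to obtain the two sets of powers by counting names.

## 8 Conclusions

We studied the step by which an external theory is prepared for the operational semantics of hybrid rules. For a finite alphabet of function symbols and theories with domain closure, the contributions are:

- A condition, ambiguity, under which decidability, completeness and the witness property survive the addition of CET. For decidable theories it is equivalent to transfer of decidability for all decidable extensions.
- A dichotomy for arithmetic base theories. Decidable constraint solving, soundness for all programs and completeness for non-recursive programs hold together or fail together.
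- An arithmetic base theory over which no effective proof procedure is sound and complete for non-recursive hybrid programs.

Outside arithmetic, we have not classified the individual non-ambiguous theories $\mathcal B$ for which $\mathcal B^+$ itself is decidable. For infinite alphabets we have only the negative Example 4.5.

## Appendix

**Proof of Lemma 3.5.** Counting sentences are closed under Boolean operations. By compactness it suffices to show that models $I,I'$ of $\mathcal B^+$ with the same counting sentences are elementarily equivalent. We may assume that both are $\aleph_1$-saturated.

A set of names is *closed* if it contains the children of its elements. A bijection $\pi:X\to X'$ between countable closed subsets of $I$ and $I'$ is *good* if it preserves all counting formulae, and $\pi(f(\bar a))=f(\pi\bar a)$ whenever $f(\bar a)\in X$.

The empty map is good. By unique decomposition, the inverse of a good map is good. Good maps preserve the unnested atomic formulae $x=y$, $x=f(\bar y)$ and $p(\bar x)$. So it is enough to extend a good $\pi$ to an arbitrary $a\in I$.

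Let $D$ be the countable set of descendants of $a$, including $a$, that lie outside $X$. For $x\in X$ write $x'=c_x=\pi(x)$. By saturation, choose $c_d\in I'$ for $d\in D$ so that $x\mapsto c_x$ preserves counting formulae on $X\cup D$. We seek elements $d'\in I'$, for $d\in D$, such that

1. $d'\approx c_d$ and $d'\notin X'$;
2. distinct elements of $D$ have distinct images;
3. $d'=f(d_1',\dots,d_r')$ whenever $d=f(d_1,\dots,d_r)$.

Such elements give a good extension of $\pi$.

By saturation it suffices to satisfy finitely many of these conditions. So fix a finite $D_0\subseteq D$ and a set of *inner* elements of $D_0$, whose children all lie in $X\cup D_0$. Call the other elements of $D_0$ *leaves*. We satisfy 1 and 2 on $D_0$, and 3 for the inner elements. Once the images of the leaves are chosen, condition 3 defines the other images recursively. We will choose them so that

- (a) $\ell'\approx c_\ell$ and $\ell'\notin X'$ for every leaf $\ell$;
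- (b) no leaf has the same image as another element of $D_0$.

*These conditions suffice.* By induction, (a) gives $d'\approx c_d$ for inner $d$ too. It remains to show that $x\mapsto x'$ is injective on $X\cup D_0$.

Suppose that $x\ne y$ and $x'=y'$. At least one of $x,y$ is in $D_0$. By (a) and (b), neither is a leaf, so both satisfy the equation in 3. Hence they have the same principal symbol, and their corresponding children have equal images. Some two corresponding children are distinct. They form another colliding pair, whose common image is a child of $x'$. This can be repeated forever. But all the common images lie in the finite image of $D_0$, which contradicts acyclicity.

*Leaves whose values have finitely many names.* Call an element *scarce* if its value has finitely many names. By (1), children of scarce elements are scarce. By Lemma 3.3(2), the values of the scarce elements of $D_0$ can be listed so that the value of an inner element follows the values of its children in $D_0$. We treat the values in this order.

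Let the current value have $k$ names, of which $j$ lie in $X$. The corresponding value in $I'$ also has $k$ names, exactly $j$ of them in $X'$. At most $k-j$ elements of $D_0$ have the current value, and the inner ones among them already have images. So the leaves among them can be given distinct names of the corresponding value, outside $X'$ and different from those images. Elements with different values cannot collide, because $x\mapsto c_x$ preserves $\approx$ and its negation. Thus (a) and (b) hold for the scarce leaves.

*The remaining leaves.* Let these be $\ell_1,\dots,\ell_n$. By saturation the value of each $c_{\ell_i}$ has uncountably many names. So we can fix $k$ candidates for $\ell_i'$ satisfying (a), where $k>n|D_0|$.

The image of each $x\in D_0$ is a term $t_x$ in the unknowns $\ell_1',\dots,\ell_n'$, with parameters already fixed. Consider the equation $\ell_i'=t_x$ for $x\ne\ell_i$. The term $t_x$ is not the unknown $\ell'_i$ itself. If $\ell_i'$ occurs in $t_x$, the equation has no solution. Otherwise it determines $\ell_i'$ from the other unknowns. So each such equation excludes at most $k^{n-1}$ of the $k^n$ choices. There are at most $n|D_0|$ equations, hence some choice satisfies (b). □

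**Proof of Lemma 5.1.** Give literals positive integer weights so that an atom outweighs the body of each rule for its predicate, and $\neg A$ outweighs $A$. The weight of a goal is the sum of the weights of its literals. It decreases on passing to a child or to the root of a subsidiary tree. So all trees are finite, and we prove parts 1 and 2 by induction on the weight of $G$.

Let $G'$ be an unsuccessful node with constraint $C$. Let $\Phi$ be the disjunction of $[G'']$ over the children $G''$ of $G'$, with the newly introduced variables existentially quantified.

- If an atom is selected, $\Phi$ is equivalent to $[G']$ by definition.
- If $\neg A$ is selected in a t-tree, any added constraint implies $\neg(C\land[A])$ by the inductive assumption. So $\Phi$ implies $[G']$.
- If $\neg A$ is selected in a tu-tree, any added constraint is implied by $\neg(C\land[A])$. So $[G']$ implies $\Phi$.

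In the last two cases we obtain an equivalence by using the subsidiary answers provided by part 2. Omitting children with unsatisfiable constraints does not affect $\Phi$.

Let $\Sigma$ be the disjunction of all successful leaves, restricted to $G$. It follows that $\Sigma$ implies $[G]$ in a t-tree, and $[G]$ implies $\Sigma$ in a tu-tree. With the subsidiary answers of part 2 both implications are equivalences.

Every answer implies $\Sigma$. Every negative answer implies $\neg\Sigma$, because a leaf implies the constraints of its ancestors. Finally, $\Sigma$ is an answer of the t-tree, and $\neg\Sigma$ is equivalent to a negative answer of the tu-tree. This proves parts 1 and 2.

For part 3, the program $P/H$ is non-recursive. So its well-founded model is two-valued, and an atom is true in it iff the body of one of its rules is true. Since quantifiers in $H$ range over the ground terms, induction on the weight gives the claim. □
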